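# Reliable Multilabel Classification: Optimal Partial Abstention in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A multilabel classifier with partial abstention decides on some of the $m$ labels and pays a penalty for leaving the others open. For independent labels, Nguyen and Hüllermeier showed that the resulting generalized F-measure can be maximized in expectation in time $O(m^3)$. In this paper, we reduce the bound to $O(m\log^2 m)$. The algorithm is exact and deterministic, allows any penalty on the number of abstentions, and finds an optimal prediction for all such numbers at once. It also covers the $F_\beta$-measure with fixed rational $\beta^2$ and the Jaccard measure. We prove a lower bound of $\Omega(m\log m)$, and show that it is attained when linear operations are not counted.

## 1 Introduction

A classifier that is unsure of an answer may do better by withholding it (Chow 1970). In multilabel classification (MLC), this choice can be made label by label. Nguyen and Hüllermeier (2020) formalized such *partial abstention* as a problem of risk minimization, in which a conventional loss is evaluated on the decided labels and a penalty is added for the rest.

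For the Hamming loss, and for the rank loss under label independence, they solve this problem in time $O(m\log m)$. The F-measure is harder. Under independence, they reduce it to $\Theta(m^2)$ candidate predictions and evaluate all of them in time $O(m^3)$ (their Proposition 3). To our knowledge, this is still the best published bound. Faster evaluation of each candidate cannot bring it below $m^2$.

In this paper, we solve the problem exactly in time $O(m\log^2 m)$, which is optimal up to one logarithmic factor. The result rests on two structural facts. First, the expected scores of the candidates form a totally monotone matrix. Second, the row maxima of this matrix interlace those of a surrogate matrix that is cheap to evaluate. The interlacing holds however close the competing scores are, and it leaves $O(m)$ candidates, which can be evaluated together.

Sections 2 and 3 fix the setting. Section 4 develops the algorithm and Section 5 addresses its optimality. Earlier work is reviewed in Section 6, and Section 7 concludes. The proofs are collected in the supplementary material below.

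## 2 Multilabel Classification

Fix a query instance, and let $\boldsymbol Y=(Y_1,\dots,Y_m)\in\{0,1\}^m$ be its random labeling. Label $i$ is relevant if $Y_i=1$. As in the result we improve, the $Y_i$ are assumed independent given the instance, and the marginals $p_i=\Pr(Y_i=1)$ are the input.

Let $tp$, $fp$ and $fn$ count the true positives, false positives and false negatives of a prediction $\hat{\boldsymbol y}$. We consider the measures

$$F(\boldsymbol y,\hat{\boldsymbol y})=\frac{w\cdot tp}{w\cdot tp+u\cdot fp+v\cdot fn},\qquad \max(u,v)\le w\le u+v, \tag{1}$$

where $u,v,w$ are fixed positive integers. The F-measure is the case $(u,v,w)=(1,1,2)$, and the Jaccard measure is the case $(1,1,1)$. Taking $w=u+v$ gives $F_\beta$ with $\beta^2=v/u$. We put $W:=wm$ and $[m]:=\{1,\dots,m\}$.

We read $0/0$ as $1$. Reading it as $0$ when at least one label is decided changes only the values $G(0,j)$ in (3) below, and all results remain valid.

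As for the cubic bound, time means the number of arithmetic operations and comparisons on real numbers. Polynomials of degree $O(n)$ are multiplied in time $O(n\log n)$ by the fast Fourier transform, whose roots of unity are treated as constants. Implied constants may depend on $w$.

## 3 MLC with Abstention

A partial prediction is a vector $\hat{\boldsymbol y}\in\{0,\bot,1\}^m$, where $\bot$ marks an abstention. Its decision set is $D=\{i:\hat y_i\ne\bot\}$, and it is a *$d$-prediction* if $|D|=d$. Given a penalty $f:\{0,\dots,m\}\to\mathbb R$, the task is to maximize the expectation of the generalized measure

$$F_G(\boldsymbol Y,\hat{\boldsymbol y})=F(\boldsymbol Y_D,\hat{\boldsymbol y}_D)-f(m-|D|). \tag{2}$$

Let $V(d)$ be the largest value of $\mathbf E\,F(\boldsymbol Y_D,\hat{\boldsymbol y}_D)$ over all $d$-predictions. The optimum is then $\max_d\,(V(d)-f(m-d))$.

Sort the labels so that $p_1\ge\dots\ge p_m$. Write $q_j:=p_{m+1-j}$ for the $j$th smallest marginal, with $q_0:=0$. A *cell* is a pair $(k,j)$ of nonnegative integers with $k+j\le m$. It stands for the prediction that is $1$ on the first $k$ labels, $0$ on the last $j$ labels, and $\bot$ elsewhere. Put

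$$X_k=\sum_{i\le k}Y_i,\qquad Z_j=\sum_{i>m-j}Y_i,\qquad N_{k,j}=wX_k+u(k-X_k)+vZ_j .$$

The expected score of a cell is

$$G(k,j)=\mathbf E\left(\frac{wX_k}{N_{k,j}}\right)\quad(k\ge1),\qquad G(0,j)=\prod_{i=1}^{j}(1-q_i). \tag{3}$$

The following reduction is known. For the F-measure, it is Lemma 3 of Nguyen and Hüllermeier (2020).

**Lemma 1.** *For every $d$, we have $V(d)=\max_{0\le k\le d}G(k,d-k)$.*

All values $G(0,d)$ are obtained in linear time, and if $p_1=0$ they solve the problem. From now on, assume $p_1>0$, so that $G(k,j)>0$ for $k\ge1$. What remains is to find the row maxima of the $m\times m$ matrix

$$M(d,k):=\begin{cases}G(k,d-k)&\text{if }1\le k\le d,\\ 0&\text{if }k>d.\end{cases}$$

We denote by $\kappa(d)$ the position of the leftmost maximum in row $d$.

## 4 The Case of F-measure and Jaccard Measure

For the rank loss, optimal predictions can be grown greedily, one label at a time (Nguyen and Hüllermeier 2020, Lemma 2). Here, neither greedy growth nor local search within a row is correct.

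**Remark 1.** *For the F-measure and $(p_1,p_2,p_3)=(1,\frac49,\frac49)$, the best cell for $d=2$ is the prediction $(1,\bot,0)$, whereas the best cell for $d=3$ is $(1,1,1)$. Moreover, $M(3,2)<M(3,1)<M(3,3)$.*

### 4.1 Total Monotonicity

Define the polynomials

$$g_i(t)=p_it^w+(1-p_i)t^u,\qquad h_j(t)=1-q_j+q_jt^v,$$

$$P_k(t)=wt^{w-1}\sum_{i=1}^k p_i\prod_{l\in[k]\setminus\{i\}}g_l(t),\qquad Q_j(t)=\prod_{i=1}^j h_i(t).$$

For a cell with $k\ge1$, independence gives

$$K_{k,j}(t):=P_k(t)Q_j(t)=\mathbf E\big(wX_k\,t^{N_{k,j}-1}\big).$$

This polynomial has nonnegative coefficients and degree less than $w(k+j)$. For a finite nonzero measure $\omega$ on $(0,1]$, let

$$G_\omega(k,j):=\int K_{k,j}\,d\omega .$$

Since $\int_0^1t^{n-1}dt=1/n$, Lebesgue measure gives $G_\omega=G$.

**Lemma 2.** *Let $k,j\ge1$ and $k+j<m$. For every $\omega$,*

$$\Delta_\omega(k,j):=\ln\frac{G_\omega(k+1,j)\;G_\omega(k,j)}{G_\omega(k+1,j-1)\;G_\omega(k,j+1)}\ \ge\ 0 .$$

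*For Lebesgue measure, this quantity is denoted by $\Delta(k,j)$ and satisfies*

$$\Delta(k,j)\ \ge\ \frac{q_{j+1}(1-q_j)}{4W^2}. \tag{4}$$

A matrix $H$ is *totally monotone* if, for all $d<d'$ and $k<k'$,

$$H(d,k)<H(d,k')\ \Longrightarrow\ H(d',k)<H(d',k').$$

In such a matrix, the position of the leftmost row maximum is nondecreasing. If the matrix has at most $n$ rows and columns, the SMAWK algorithm (Aggarwal et al. 1987) finds all these positions with $O(n)$ evaluations of entries and $O(n)$ further time.

**Corollary 1.** *For every $\omega$ and all $c_1,\dots,c_m>0$, the matrix with entries $c_kG_\omega(k,d-k)$ for $k\le d$, and $0$ for $k>d$, is totally monotone. In particular, $\kappa(1)\le\dots\le\kappa(m)$.*

Thus, $O(m)$ entries of $M$ suffice. However, each of them is expensive, and SMAWK requests them adaptively. We therefore run the search on another matrix.

### 4.2 A Surrogate with Interlacing Maxima

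**Lemma 3.** *In time polynomial in $\log m$, one can construct a measure $\omega$ on $O(\log^2m)$ points of $(0,1]$, independent of the marginals, such that*

$$\left|\ln\Big(n\int t^{n-1}d\omega\Big)\right|\le\varepsilon:=\frac1{64W^4}\qquad\text{for }n=1,\dots,W .$$

With this $\omega$, define

$$\tilde M(d,k):=\frac{G(k,0)}{G_\omega(k,0)}\,G_\omega(k,d-k)\quad(k\le d),\qquad \tilde M(d,k):=0\quad(k>d). \tag{5}$$

By Corollary 1, $\tilde M$ is totally monotone. Let $\tilde\kappa(d)$ be the position of its leftmost maximum in row $d$. We set $\tilde\kappa(0):=1$, and $\tilde\kappa(d):=m$ for $d>m$.

The column factors in (5) matter because the margin (4) becomes arbitrarily small with $q_{j+1}$. With these factors, the error of the surrogate shrinks at the same rate, which yields an exact statement.

**Lemma 4.** *For every $d\in[m]$,*

$$\tilde\kappa(d-1)\le\kappa(d)\le\tilde\kappa(d+1).$$

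Consequently, a maximum of every row of $M$ is found among the cells

$$C:=\big\{(k,d-k):\ d\in[m],\ \ \tilde\kappa(d-1)\le k\le\min(d,\tilde\kappa(d+1))\big\}. \tag{6}$$

### 4.3 Exact Maximization

Call two cells adjacent if each coordinate differs by at most one. The set $C$ turns out to be connected and to have at most $3m$ elements, so the next lemma applies to it.

**Lemma 5.** *The values of $G$ on any given connected set of $O(m)$ cells can be computed exactly in time $O(m\log^2m)$.*

This leads to our main result.

**Proposition 1.** *Let $F$ be any measure of the form (1), and let the labels be independent with arbitrary marginals $p_1,\dots,p_m\in[0,1]$. A deterministic algorithm computes all values $V(0),\dots,V(m)$, together with a cell attaining each of them, in time $O(m\log^2m)$. Hence, for every penalty $f$, a prediction that maximizes the generalized measure (2) in expectation is found in time $O(m\log^2m)$.*

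Once the values $V(d)$ are known, each further penalty, or hard limit on the number of abstentions, costs only $O(m)$ time.

## 5 The Complexity of Risk Minimization

To assess Proposition 1, we use algebraic computation trees. These apply $+,-,\times,/$ to the inputs and to real constants, and branch on comparisons. Their *nonscalar cost* counts comparisons, multiplications and divisions, while linear combinations with constant coefficients are free. A lower bound on this cost is also a lower bound on time.

**Proposition 2.** *Let $F$ be of the form (1), with the marginals given in arbitrary order.*

1. *The output described in Proposition 1 can be computed at nonscalar cost $O(m\log m)$.*
2. *For each $m\ge2$, there is a nondecreasing concave penalty $f$ with $f(0)=0$ such that every algebraic computation tree that returns an optimal prediction has worst-case nonscalar cost $\Omega(m\log m)$.*

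So the nonscalar complexity of the problem is $\Theta(m\log m)$. For total time, a factor $\log m$ remains between the two bounds.

## 6 Related Work

The closest work is that of Nguyen and Hüllermeier (2020; 2021), to whom the framework, the reduction to cells and the cubic algorithm are due. Their journal article extends the analysis to $F_\beta$ and the Jaccard measure. Pillai et al. (2013) also combine the F-measure with a reject option, but they tune thresholds on data instead of computing the Bayes-optimal prediction for an instance.

Without abstention, only the row $d=m$ is needed. For this case, Lewis (1995) showed that an optimal prediction consists of the most probable labels, and Ye et al. (2012) gave a quadratic algorithm for rational $\beta^2$. In image segmentation, Dai and Li (2023) and Wang and Dai (2025; 2026) obtain faster methods by approximating the expected score. Those methods do not guarantee an exact maximizer, and they do not treat partial abstention.

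Several of our tools are classical. Writing reciprocal moments as integrals of generating functions goes back at least to Chao and Strawderman (1972). The likelihood-ratio argument for Lemma 2 is in the tradition of total positivity (Karlin 1968). Lemma 3 is the trapezoidal construction of exponential sums (see Beylkin and Monzón 2010), proved here for completeness. Lemma 5 applies transposed product trees (see Bostan et al. 2003) to a recurrence of the kind used by Ye et al. (2012). The lower bound uses the theorem of Ben-Or (1983). The contributions of this paper are the structure in Lemmas 2 and 4 and the bounds in Propositions 1 and 2.

## 7 Conclusion

Under label independence, optimal partial abstention for the F-measure and the Jaccard measure costs at most a logarithmic factor more than sorting the labels. In nonscalar cost, it has the same order as sorting.

Our analysis assumes exact arithmetic, and we have not studied floating-point implementations. The remaining logarithmic gap in total time, irrational values of $\beta^2$, and dependent labels are left for future work.

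---

# Supplementary Material

## A Proof of Lemma 1

Consider any prediction with $k$ ones and $j$ zeros. The counts $tp$ and $fn$ are independent, and $fp=k-tp$. For fixed $k$, the score (1) is nondecreasing in $tp$ and nonincreasing in $fn$.

Placing the ones on the $k$ most probable labels makes $tp$ stochastically largest. Placing the zeros on the $j$ least probable labels makes $fn$ stochastically smallest. These two sets are disjoint because $k+j\le m$, so the cell $(k,j)$ is at least as good as the given prediction. ∎

## B Proof of Remark 1

For $d=2$, we have $G(0,2)=25/81$, $G(1,1)=23/27$ and $G(2,0)=22/27$.

For $d=3$, we have $G(0,3)=0$. The outcomes $(Y_2,Y_3)=(0,0),(1,0),(0,1),(1,1)$ have probabilities $\frac{25}{81},\frac{20}{81},\frac{20}{81},\frac{16}{81}$, which gives the remaining values:

| Cell | Scores on the four outcomes | Expectation |
|---|---|---|
| $(1,2)$ | $1,\ 2/3,\ 2/3,\ 1/2$ | $1790/2430$ |
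| $(2,1)$ | $2/3,\ 1,\ 1/2,\ 4/5$ | $1784/2430$ |
| $(3,0)$ | $1/2,\ 4/5,\ 4/5,\ 1$ | $1815/2430$ |

Both claims follow. ∎

## C Proof of Lemma 2

We use Chebyshev's association inequality: two nondecreasing functions of one random variable have nonnegative covariance. Let

$$\mu_\omega(k,j):=\frac{\int t^vK_{k,j}\,d\omega}{\int K_{k,j}\,d\omega}\in(0,1].$$

For $k\ge1$, $j\ge0$ and $k+j<m$, the identity $K_{k,j+1}=h_{j+1}K_{k,j}$ gives

$$\frac{G_\omega(k,j+1)}{G_\omega(k,j)}=1-q_{j+1}\big(1-\mu_\omega(k,j)\big)\in(0,1]. \tag{7}$$

Fix $k,j$ as in the lemma. Put $\mu=\mu_\omega(k,j)$, $\mu'=\mu_\omega(k+1,j-1)$ and $\gamma=1-q_j$.

**Step 1: a monotone likelihood ratio.** Let $r_i(t)=p_it^w/g_i(t)$. Then $P_k=(w/t)\,g_1\cdots g_k\,(r_1+\dots+r_k)$, so

$$\psi:=\frac{K_{k+1,j-1}}{K_{k,j}}=\frac{g_{k+1}}{h_j}\cdot\left(1+\frac{r_{k+1}}{r_1+\dots+r_k}\right).$$

We claim that $\psi(t)/t^\gamma$ is nondecreasing on $(0,1]$.

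The second factor is constant if $p_{k+1}=0$. Otherwise, put $o_i=(1-p_i)/p_i$ and $z=t^{u-w}$. For $i\le k$,

$$\frac{r_i}{r_{k+1}}=\frac{1+o_{k+1}z}{1+o_iz}.$$

Since $o_{k+1}\ge o_i$, this ratio is nondecreasing in $z$. Since $u\le w$, it is therefore nonincreasing in $t$. So the second factor is nondecreasing in $t$.

For the first factor, let $\sigma(t)=q_jt^v/h_j(t)$. The function $\phi(p,x)=px/(1-p+px)$ is nondecreasing in both arguments, and

$$r_{k+1}=\phi(p_{k+1},t^{w-u}),\qquad \sigma=\phi(q_j,t^v).$$

From $p_{k+1}\ge q_j$ and $w-u\le v$, we get $r_{k+1}\ge\sigma$. Also $\sigma\le\phi(q_j,1)=q_j$. Using $w\ge u$, $w\ge v$ and $u\ge1$,

$$t\,\frac{d}{dt}\ln\frac{g_{k+1}}{h_j}=u+(w-u)r_{k+1}-v\sigma\ \ge\ u(1-\sigma)+(w-v)\sigma\ \ge\ \gamma .$$

This proves the claim.

**Step 2: arbitrary $\omega$.** Let $\langle\cdot\rangle$ and $\operatorname{Cov}$ refer to the probability measure proportional to $K_{k,j}\,d\omega$. The association inequality gives $\operatorname{Cov}(t^v,t^\gamma)\ge0$. Applying it to $t^v$ and $\psi/t^\gamma$, under the probability measure proportional to $t^\gamma K_{k,j}\,d\omega$, gives

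$$\mu'=\frac{\langle t^v\psi\rangle}{\langle\psi\rangle}\ge\frac{\langle t^{v+\gamma}\rangle}{\langle t^\gamma\rangle}=\mu+\frac{\operatorname{Cov}(t^v,t^\gamma)}{\langle t^\gamma\rangle}\ge\mu+\operatorname{Cov}(t^v,t^\gamma).$$

By (7) and $q_j\le q_{j+1}$,

$$\frac{G_\omega(k+1,j)}{G_\omega(k+1,j-1)}-\frac{G_\omega(k,j+1)}{G_\omega(k,j)}=q_{j+1}(1-\mu)-q_j(1-\mu')\ge q_{j+1}(\mu'-\mu).$$

Both ratios lie in $(0,1]$, and $\ln x-\ln y\ge x-y$ for $0<y\le x\le1$. Hence

$$\Delta_\omega(k,j)\ge q_{j+1}\operatorname{Cov}(t^v,t^\gamma)\ge0. \tag{8}$$

**Step 3: Lebesgue measure.** The density proportional to $K_{k,j}$ is a mixture of the densities $nt^{n-1}$ with $1\le n\le W-w$. In component $n$, the mean of $t^x$ is $n/(n+x)$, which is nondecreasing in $n$ for $x\ge0$. So the component means of $t^v$ and $t^\gamma$ have nonnegative covariance. Within component $n$, the covariance of $t^v$ and $t^\gamma$ is

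$$\frac n{n+v+\gamma}-\frac{n^2}{(n+v)(n+\gamma)}=\frac{n}{n+\gamma}\cdot\frac{v\gamma}{(n+v)(n+v+\gamma)}\ge\frac12\cdot\frac{\gamma}{W\cdot2W}.$$

The law of total covariance gives $\operatorname{Cov}(t^v,t^\gamma)\ge\gamma/(4W^2)$, and (4) follows from (8). ∎

## D Proof of Corollary 1

Call the matrix $H$. Let $d<d'$ and $k<k'$, and suppose $H(d,k)<H(d,k')$. Then $H(d,k')>0$, so $k'\le d$ and all four entries involved are positive. The column factors cancel in their cross ratio, and telescoping gives

$$\ln\frac{H(d',k')\,H(d,k)}{H(d',k)\,H(d,k')}=\sum_{e=d}^{d'-1}\ \sum_{l=k}^{k'-1}\Delta_\omega(l,e-l). \tag{9}$$

In every term, $e-l\ge1$ and $e<m$, so the sum is nonnegative by Lemma 2. Thus $H(d',k)<H(d',k')$. ∎

## E Proof of Lemma 3

Let $L=\lceil5\ln W\rceil+c_0$, where $c_0$ is a sufficiently large absolute integer. For the integers $i$ with $-L^2\le i\le L\lceil\ln L\rceil$, place the weight $\omega_i=L^{-1}e^{i/L}t_i$ at the point $t_i=\exp(-e^{i/L})$. There are $O(L^2)$ points. With $\varphi(x)=\exp(x-e^x)$,

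$$n\sum_i\omega_it_i^{n-1}=\frac1L\sum_i\varphi(i/L+\ln n). \tag{10}$$

The function $\varphi$ is a Schwartz function with Fourier transform $\hat\varphi(\xi)=\Gamma(1-\mathrm i\xi)$. In particular, $\hat\varphi(0)=1$ and

$$|\hat\varphi(\xi)|^2=\frac{\pi\xi}{\sinh(\pi\xi)}=O(e^{-2|\xi|}).$$

By Poisson summation, the right side of (10), when extended to all $i\in\mathbb Z$, differs from $1$ by at most $\sum_{l\ne0}|\hat\varphi(2\pi lL)|=O(e^{-L})$.

The omitted terms with $i<-L^2$ contribute at most $ne^{-L}$, because $\varphi(x)\le e^x$. Those with $i>L\lceil\ln L\rceil$ contribute at most $\int_{\ln L}^\infty\varphi=e^{-L}$, because $\varphi$ decreases on $[0,\infty)$. So (10) equals $1+O(We^{-L})$.

All exponentials in the construction have arguments of size $O(L)$. Taylor series therefore give, in time $L^{O(1)}$, rational approximations from below to all points and weights with relative error at most $e^{-L}$. Using these changes each term on the left of (10) by a factor $1+O(We^{-L})$. Since $We^{-L}\le e^{-c_0}W^{-4}$, the lemma holds for large enough $c_0$. ∎

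## F Proof of Lemma 4

Put $\eta=1/(32W^3)$.

**Step 1: the error of the surrogate.** We show that

$$\big|\ln\tilde M(d,k)-\ln M(d,k)\big|\le\eta\,q_{d-k}\qquad(1\le k\le d\le m). \tag{11}$$

Let $j=d-k$, and write $\mu(k,i)$ for $\mu_\omega(k,i)$ under Lebesgue measure. By (5) and (7),

$$\frac{\tilde M(d,k)}{M(d,k)}=\prod_{i=1}^{j}\frac{1-q_i+q_i\,\mu_\omega(k,i-1)}{1-q_i+q_i\,\mu(k,i-1)} .$$

For $i\le j$, both $K_{k,i-1}$ and $t^vK_{k,i-1}$ have nonnegative coefficients and degree less than $W$. Lemma 3 thus gives

$$|\ln\mu_\omega(k,i-1)-\ln\mu(k,i-1)|\le2\varepsilon .$$

On $x\le0$, the derivative of $\ln(1-q+qe^x)$ lies in $[0,q]$. The logarithm of the $i$th factor is therefore at most $2\varepsilon q_i$ in absolute value. Summing over $i$ gives the bound $2\varepsilon mq_j\le\eta q_j$, as required.

**Step 2: almost certain labels.** For $k\ge1$ and $k+j<m$, we show that

$$1-q_{j+1}\le\frac1{4w}\quad\Longrightarrow\quad\ln\frac{G(k+1,j)}{G(k,j+1)}\ge\frac1{2W}. \tag{12}$$

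Write $N=N_{k,j}$, $\Phi=wX_k/N\in[0,1]$, $p=p_{k+1}$ and $q=q_{j+1}$. Then $p\ge q$. Each of the two cells in (12) adds one label to the cell $(k,j)$. Conditioning on $X_k$ and $Z_j$ gives

$$G(k+1,j)-G(k,j)=\mathbf E\left[\frac{p(1-\Phi)w}{N+w}-\frac{(1-p)\Phi u}{N+u}\right],$$

$$G(k,j)-G(k,j+1)=\mathbf E\left[\frac{q\,\Phi v}{N+v}\right].$$

Both $w/(N+w)$ and $v/(N+v)$ are at least $1/(N+1)$, while $u/(N+u)\le w/(N+1)$. Adding the two identities yields

$$G(k+1,j)-G(k,j+1)\ge\mathbf E\left[\frac{q-w(1-q)}{N+1}\right].$$

Under the premise of (12), the numerator is at least $\frac34-\frac14=\frac12$. Moreover, $N+1\le W$. So the difference is at least $1/(2W)$. Both scores lie in $(0,1]$, and (12) follows.

**Step 3: interlacing.** Let $(M_1,M_2)$ be either $(M,\tilde M)$ or $(\tilde M,M)$, and let $\kappa_1,\kappa_2$ be the positions of their leftmost row maxima. It suffices to prove $\kappa_1(d)\le\kappa_2(d+1)$ for $1\le d<m$, since the remaining cases of the lemma hold by convention.

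Suppose instead that $k:=\kappa_2(d+1)<k':=\kappa_1(d)$. Then $j:=d-k\ge1$.

If $1-q_{j+1}\le1/(4w)$, then (11) and (12) give

$$\ln\frac{M_2(d+1,k+1)}{M_2(d+1,k)}\ge\frac1{2W}-2\eta>0,$$

contradicting the choice of $k$. Hence $1-q_j\ge1-q_{j+1}>1/(4w)$. By (9) and Lemma 2,

$$\ln\frac{M(d+1,k')\,M(d,k)}{M(d+1,k)\,M(d,k')}\ \ge\ \Delta(k,j)\ \ge\ \frac{q_{j+1}}{16wW^2}\ \ge\ 2\eta\,q_{j+1}.$$

Now replace $M$ by $M_1$ in row $d$ and by $M_2$ in row $d+1$. This affects two of the four entries. By (11), each of their logarithms changes by at most $\eta q_{j+1}$. Therefore

$$\frac{M_2(d+1,k')}{M_2(d+1,k)}\ \ge\ \frac{M_1(d,k')}{M_1(d,k)}\ >\ 1,$$

where the last inequality is strict because $k'$ is the leftmost maximizer in row $d$ of $M_1$. This again contradicts the choice of $k$. ∎

## G Proof of Lemma 5

Cells with $k=0$ are handled by (3). For the others, define

$$\mathbf P_k=\begin{pmatrix}P_k\\ g_1\cdots g_k\end{pmatrix},\qquad T_k=\begin{pmatrix}g_k&wp_kt^{w-1}\\0&g_k\end{pmatrix}.$$

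Then $\mathbf P_0=(0,1)^\top$ and $\mathbf P_k=T_k\mathbf P_{k-1}$. We work with the moment vectors

$$\mathbf z_{k,j}(i)=\int_0^1t^i\,Q_j(t)\,\mathbf P_k(t)\,dt .$$

For $k\ge1$, the first coordinate of $\mathbf z_{k,j}(0)$ is $G(k,j)$.

**Preprocessing.** For every power of two $n$ and every multiple $l\ge0$ of $n$ with $l+n\le m$, compute the products $T_{l+n}\cdots T_{l+1}$ and $h_{l+n}\cdots h_{l+1}$. Each has degree at most $wn$ and is the product of two products of half the length. The total time is $O(m\log^2m)$.

**Boxes.** For a power of two $n$, a *box* of side $n$ is a square $[k,k+n)\times[j,j+n)$ whose corner coordinates $k,j$ are nonnegative multiples of $n$. Its *table* is the list of the vectors $\mathbf z_{k,j}(i)$ for $0\le i<2wn$. We only visit boxes that meet the given set, so all their corners are cells.

Begin with the smallest box at the origin whose side exceeds $m$. Its table is known, since $\mathbf z_{0,0}(i)=(0,\frac1{i+1})^\top$.

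Suppose the table of a box of side $n\ge2$ with corner $(k,j)$ is known. Let $(k',j')$ be the corner of one of its four sub-boxes that meets the set. Then $Q_{j'}\mathbf P_{k'}=U\,Q_j\mathbf P_k$, where

$$U=(h_{j'}\cdots h_{j+1})\,(T_{k'}\cdots T_{k+1})=\sum_{l=0}^{wn}U_l\,t^l .$$

Each of the two factors is empty or was precomputed. Consequently,

$$\mathbf z_{k',j'}(i)=\sum_{l=0}^{wn}U_l\,\mathbf z_{k,j}(i+l)\qquad(0\le i<wn). \tag{13}$$

As $i+l<2wn$, the right side uses only the known table. Forming $U$ and evaluating (13) take a constant number of polynomial multiplications of degree $O(n)$, hence time $O(n\log n)$. The tables of the boxes of side one contain the required values.

**Counting boxes.** A connected set of $s$ cells is covered by a walk of at most $2s$ steps around a spanning tree. Any $n$ consecutive cells of this walk meet at most four boxes of side $n$. So the set meets $O(1+s/n)$ boxes of side $n$. For $s=O(m)$, each of the $O(\log m)$ side lengths therefore costs $O(m\log m)$. ∎

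## H Proof of Proposition 1

The case $p_1=0$ was settled in Section 3. Otherwise, we use the following algorithm.

> **Algorithm 1: Maximizing the generalized measure**
>
> **Input:** marginals $p_1,\dots,p_m$ and penalty $f$.
>
> 1. Sort the marginals, and compute $G(0,d)$ for all $d$.
> 2. Compute $G(k,0)$ for all $k\in[m]$ by Lemma 5.
> 3. Construct $\omega$ by Lemma 3, and tabulate all $P_k$ and $Q_j$ at its points.
> 4. Run SMAWK on $\tilde M$ to obtain $\tilde\kappa$.
> 5. Compute $G$ on the set $C$ of (6) by Lemma 5.
> 6. For each $d$, keep the best among the cell $(0,d)$ and the cells $(k,d-k)\in C$. Its value is $V(d)$.
>
> **Output:** the kept cell for which $V(d)-f(m-d)$ is largest.

Step 4 is valid by Corollary 1, and Step 6 is correct by Lemmas 1 and 4.

The cells in Step 2 are clearly connected. For Step 5, the monotonicity of $\tilde\kappa$ gives

$$|C|\le\sum_{d=1}^m\big(\tilde\kappa(d+1)-\tilde\kappa(d-1)+1\big)\le3m .$$

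The cells of $C$ from one row $d$ form a connected segment. For $d<m$, the column $k=\tilde\kappa(d)$ occurs in the segments of both rows $d$ and $d+1$, and the two corresponding cells are adjacent. So $C$ is connected, and Steps 2 and 5 take time $O(m\log^2m)$.

In Step 3, the recurrences $\mathbf P_k=T_k\mathbf P_{k-1}$ and $Q_j=h_jQ_{j-1}$ take time $O(m)$ at each of the $O(\log^2m)$ points. An entry of $\tilde M$ then costs $O(\log^2m)$, so Step 4 takes time $O(m\log^2m)$. The remaining steps take time $O(m\log m)$. ∎

## I Proof of Proposition 2

### The upper bound

In this part, cost means nonscalar cost. Multiplying polynomials of degree $O(n)$ costs $O(n)$, because evaluation and interpolation at fixed points are free. The procedure of Appendix G therefore costs $O(m\log m)$, and so do Steps 1, 2, 5 and 6 of Algorithm 1. It remains to compute $\tilde\kappa$ within this bound.

**Evaluating the surrogate.** Let $R=\Theta(\log^2m)$ be a power of two that is at least the number of points of $\omega$. We may assume $R\le m$. The points and weights of $\omega$ are constants. Recurrence (13) also holds with $d\omega$ in place of $dt$, and we now start it at the boxes of side $R$.

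The precomputed products of length at most $R$ cost $O(m\log R)$, and evaluating them at the points of $\omega$ is free. From these values, we obtain $\mathbf P_k$ and $Q_j$ at all points, for all multiples $k,j$ of $R$, at total cost $O(m)$. The table of any box of side $R$ then costs $O(R)$, since its entries are fixed linear combinations of the products $Q_j(t)\mathbf P_k(t)$ at the points.

By the box count in Appendix G, evaluating $G_\omega$ on a connected set of $s$ cells costs

$$O(R+s\log R). \tag{14}$$

We first use this to compute all $G_\omega(k,0)$. After that, (14) also bounds the cost of the corresponding entries of $\tilde M$.

**Coarse rows.** Keep the rows of $\tilde M$ whose index is a multiple of $R$. Split the columns into consecutive blocks of length $R$, the last one possibly shorter, and replace each block by its maximum.

The resulting matrix is totally monotone. Indeed, if a column beats every column of an earlier block in one row, it does so in all later rows. SMAWK evaluates $O(m/R)$ entries of this matrix, each at cost $O(R\log R)$ by (14). Scanning the winning block of each row then yields $\tilde\kappa(d)$ for all multiples $d$ of $R$, at total cost $O(m\log R)$.

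**Remaining rows.** For $n=R/2,R/4,\dots,1$, treat the odd multiples $d\le m$ of $n$ by searching the segments

$$\tilde\kappa(d-n)\le k\le\min(d,\tilde\kappa(d+n)).$$

For a given $n$, these segments contain $O(m)$ cells in total. The last column searched in row $d$ and the first column searched in row $d+2n$ differ by at most $n$, because $\tilde\kappa(d+n)\le d+n$ whenever $d+n\le m$. Adding $O(n)$ cells between consecutive segments therefore gives one connected set of $O(m)$ cells.

By (14), each of the $\log_2R$ rounds costs $O(m\log R)$. Altogether, $\tilde\kappa$ costs $O(m\log^2R)$, which is $O(m\log m)$.

### The lower bound

We use the following theorem of Ben-Or (1983); see also Bürgisser et al. (1997, Chapter 11). There are absolute constants $c_1,c_2>0$ such that every algebraic computation tree deciding membership in a subset of $\mathbb R^n$ with $b$ connected components has nonscalar cost at least $c_1\log b-c_2n$.

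**The instances.** Put $n=m-1$, $c=v/(w+v)$ and $\theta=1/(20n)$. For a small $\tau>0$, consider the marginals $(1,\tau x_1,\dots,\tau x_n)$ with $x\in[0,n]^n$. Let $x_{(1)}\le\dots\le x_{(n)}$ be the sorted coordinates, and put

$$\delta_j=\sum_{i=1}^j\big(x_{(i)}-i\big),\qquad 0\le j\le n .$$

For fixed $m$, the following estimates hold uniformly in $x$ as $\tau\to0$:

$$G(1,j)=1-c\tau\sum_{i=1}^jx_{(i)}+O(\tau^2),\qquad G(k,j)\le\frac{w}{w+u}+O(\tau)\quad(k\ge2).$$

Also, $G(0,j+1)\le\Pr(Z_j=0)\le G(1,j)$. For small $\tau$, it follows that $V(j+1)=G(1,j)$ for $0\le j\le n$. In particular, $V(0)=V(1)=1$.

Define the penalty by

$$f(0)=0,\qquad f(a)=c\tau\Big(\theta+\sum_{i=n-a+1}^{n}i\Big)\quad(1\le a\le m).$$

It is nondecreasing and concave. Since $f(m)=f(m-1)$, the choices $d=0$ and $d=1$ have the same value. With $B=1-c\tau n(n+1)/2$,

$$V(j+1)-f(n-j)=\begin{cases}B-c\tau(\delta_j+\theta)+O(\tau^2)&\text{if }j<n,\\ B-c\tau\,\delta_n+O(\tau^2)&\text{if }j=n.\end{cases} \tag{15}$$

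Fix $\tau\le1/n$ so small that these statements hold and all error terms in (15) are less than $c\tau\theta/2$ in absolute value.

**The decision problem.** Take a tree that returns an optimal prediction for this penalty. Let $S$ be the set of those $x\in[0,n]^n$ for which

$$\sum_ix_i=\sum_{i=1}^ni,\qquad\sum_ix_i^2=\sum_{i=1}^ni^2,$$

and the tree returns a prediction without abstentions. Membership in $S$ can be decided at additional cost $O(n)$.

If $x$ is a permutation of $(1,\dots,n)$, all $\delta_j$ vanish. By (15), only $d=m$ is then optimal. So $S$ contains all $n!$ permutations.

Conversely, let $x\in S$. Then $\delta_0=\delta_n=0$, and the optimality of $d=m$ in (15) gives $\delta_j>-2\theta$ for all $j$. Summation by parts yields

$$0=\sum_{i=1}^n\big(x_{(i)}+i\big)(\delta_i-\delta_{i-1})=-\sum_{j=1}^{n-1}\big(x_{(j+1)}-x_{(j)}+1\big)\,\delta_j .$$

The coefficients $x_{(j+1)}-x_{(j)}+1$ are at least $1$ and sum to at most $2n$. Hence $\delta_j\le4n\theta$ for all $j$, and

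$$|x_{(i)}-i|=|\delta_i-\delta_{i-1}|\le(4n+2)\theta\le\tfrac3{10}.$$

Thus $S$ lies in the union of the pairwise disjoint closed cubes of radius $3/10$ around the permutations, and it meets each of them. It therefore has at least $n!$ connected components. By Ben-Or's theorem, the tree has nonscalar cost at least $c_1\log n!-O(n)=\Omega(m\log m)$. ∎
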